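# Provably Secure Federated Learning with Near-Optimally Representative Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble federated learning certifies its predictions against malicious clients by voting among models trained on uniformly random subsamples of $k$ clients. With heterogeneous data, such a subsample can represent the population poorly. A carefully chosen subsample can do much better, but malicious clients can manipulate the choice. We show that security costs only a polylogarithmic factor in representativeness.

Let each client report a profile from a bounded set $V$ in an arbitrary normed space. Let $\varepsilon_k(V)$ be the worst-case error with which the best half of $2k$ profiles reproduces their average. For $n$ clients and $8\le k\le n$, we construct a sampler whose subsamples have at most $k$ clients and always reproduce the average report within $O(\log^{21}k)\,\varepsilon_k(V)$. For every base learning algorithm, its certificate at a given vote gap is at least that of uniform sampling, even when malicious clients lie about their profiles. Conversely, any randomized summary of the profiles that certifies $m$ malicious clients for all base algorithms has worst-case error $\Omega(\varepsilon_k(V)/\log k)$ with $k=\lfloor n/m\rfloor$. Neither factor depends on the dimension, the size of $V$, or $n$. The results are asymptotic, and we do not bound the server's running time.

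## 1 Introduction

In federated learning, a server trains a model with clients that keep their own data. Some clients may be malicious and may falsify both their data and their model updates. Cao, Jia, and Gong (2021) gave a defense with a guarantee for each prediction. They train a model on each subsample of $k$ out of $n$ clients and take a majority vote. A constant vote gap then certifies on the order of $n/k$ malicious clients, whatever base algorithm trains the models.

High security therefore requires small subsamples. When the clients' data are non-IID, a uniform subsample misses the population's average by about $k^{-1/2}$. Discrepancy theory often supplies subsamples with polynomially smaller error, in some cases about $1/k$. However, choosing them requires information from the clients, and a malicious client may then change subsamples to which it does not belong. Nakada et al. (2026) report large empirical gains from data-dependent grouping and note this weakness.

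This leaves a basic question: *how representative can a subsample be if it must keep the certificate?* We answer it up to a polylogarithmic factor, for every notion of representativeness given by averaging bounded profiles in a norm.

**Theory:** Our benchmark $\varepsilon_k(V)$ involves no adversary. It is the worst-case error of picking the best $k$ clients out of only $2k$. Theorem 1 attains this benchmark, up to $\operatorname{polylog}k$, for any number of clients and with the certificate intact. Theorem 2 shows that no method with a certificate for all base algorithms does substantially better, even if it uses all clients and adds arbitrary noise. Thus, for $m\le n/8$, the optimal representation error when certifying $m$ of $n$ clients is
$$\varepsilon_{\lfloor n/m\rfloor}(V)\quad\text{up to a factor }\operatorname{polylog}(n/m).$$
In this sense subsampling clients is a near-optimal form of randomized smoothing, while subsampling them uniformly can be polynomially suboptimal.

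**Algorithm:** The main difficulty is that different small sets of profiles may be balanced for unrelated reasons, so the sampler has to adapt to the population. Our algorithm uses a few random clients to split each profile into two parts. Gaussian noise protects one part, and subsampling protects the other. The main lemma halves the sampling error of the second part in each round, in any norm, until that error reaches the benchmark.

**Examples:** Suppose a prediction tolerates representation error $r$. Uniform subsamples may need size $r^{-2}$ and then certify about $nr^2$ malicious clients. Up to logarithms, we certify $nr$ when profiles are distribution functions on the line. We certify $nr^{2d/(d+1)}$ when they are the error rates of a class of fixed VC dimension $d\ge2$.

Our contributions are:

- a secure sampler that matches the discrepancy benchmark up to $\operatorname{polylog}k$ in every normed space;
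- a matching lower bound, up to $O(\log k)$, for all randomized summaries that certify every base algorithm;
- a polynomial separation from the certified security level of uniform subsampling.

The proofs are in the appendices.

## 2 Background on Ensemble Federated Learning

Write $[n]$ for the set of clients. A base algorithm $\mathcal A$ trains a model with any nonempty subsample $S\subseteq[n]$, and $\mathcal A(S,x)$ is that model's label for a test input $x$. A distribution over subsamples defines label probabilities $p_j=\Pr[\mathcal A(S,x)=j]$. The ensemble predicts the most probable label $y$. Let $z$ be the runner-up. For uniform subsamples of size $k$, Cao, Jia, and Gong prove that $m$ malicious clients cannot change the prediction if
$$p_y-p_z>2-2\binom{n-m}{k}\Big/\binom nk. \tag{1}$$
The right side is at least $2(1-e^{-mk/n})$. Hence (1) implies both $mk/n<\ln2$ and $p_y-p_z>mk/n$.

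**Profiles:** Client $i$ has a *profile* $v_i\in V$, where $V$ is a bounded subset of a real normed space $X$ of any dimension. A profile can be a label histogram, a model update, or the client's whole loss function in the supremum norm. Let $\bar v$ be the average profile and $\bar v_S$ the unweighted average over $S$. The *representation error* of $S$ is
$$\operatorname{err}(S)=\|\bar v_S-\bar v\|.$$
For instance, if profiles are loss functions, a minimizer of the subsample's average loss is within $2\operatorname{err}(S)$ of optimal for the population.

**The benchmark:** Define
$$\varepsilon_k(V)=\sup_{u_1,\dots,u_{2k}\in V}\ \min_{|S|=k}\|\bar u_S-\bar u\| =\frac1{2k}\sup_{u_1,\dots,u_{2k}\in V}\ \min_{\substack{\chi\in\{\pm1\}^{2k}\\ \sum_i\chi_i=0}}\Big\|\sum_i\chi_iu_i\Big\|.$$
Repetitions are allowed. The list $(u,u',\dots,u')$ shows that $\operatorname{diam}V\le2k\varepsilon_k(V)$.

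## 3 Our Representative Ensemble Federated Learning

Each client reports a profile once. The server replaces any report outside $V$ by a fixed element of $V$. A *sampler* maps the reports to a random nonempty subsample, and the ensemble votes according to this distribution. Malicious clients know the other clients' data, the sampler, and the test input. They choose their reports arbitrarily and act arbitrarily in every training run that includes them.

**Defining security of a sampler:** A sampler is *$\gamma$-secure* if the following holds for every $I\subseteq[n]$ and every two report lists that agree outside $I$. The two outputs $S,S'$ can be coupled so that
$$\Pr[S=S'\text{ and }S\cap I=\emptyset]\ge1-\gamma|I|.$$
The condition $S=S'$ covers false reports, and the condition $S\cap I=\emptyset$ covers attacks during training. Uniform sampling is $(k/n)$-secure.

**Deriving the certified security level:** With a $\gamma$-secure sampler, $m$ malicious clients move each label probability by at most $\gamma m$. Our main theorem combines this property with near-optimal representation.

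**Theorem 1.** *There is an absolute constant $C$ such that, for every bounded subset $V$ of a normed space and all $8\le k\le n$, some sampler has the following properties.*

1. *For every report list in $V^n$, its output satisfies, with probability one,*
$$|S|\le k\quad\text{and}\quad\operatorname{err}(S)\le r_k:=C(\ln k)^{21}\varepsilon_k(V).$$
2. *It is $k/(8n)$-secure. For every base algorithm and test input, $m$ malicious clients cannot change the ensemble's prediction if*
$$p_y-p_z>\frac{mk}{4n}. \tag{2}$$

*In particular, suppose that without malicious clients $\mathcal A(S,x)=y$ whenever $\operatorname{err}(S)\le r_k$. Then the prediction $y$ is certified for every $m<4n/k$.*

Inequality (1) implies (2), so nothing is lost at a given vote gap. The better constant in (2) only reflects that our subsamples are usually smaller than $k$. The certificate needs no assumption on $\mathcal A$, so a poor choice of profiles can reduce accuracy but cannot invalidate it.

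**Tightness:** One might hope to do better by using every client and randomizing in another way. A *randomized summary* maps each list in $V^n$ to a random vector $Z\in X$. A sampler gives the summary $Z=\bar v_S$. Call a summary *$m$-certifying* if, for lists differing in at most $m$ entries and every measurable $E\subseteq X$, their summaries satisfy
$$\Pr[Z\in E]\ge\tfrac34\ \Longrightarrow\ \Pr[Z'\in E]\ge\tfrac12.$$
This is necessary for a label probability of $3/4$ to certify $m$ clients for all base algorithms, because a binary base algorithm may vote $y$ exactly when $Z\in E$.

**Theorem 2.** *Let $1\le m\le n$ and $k=\lfloor n/m\rfloor$. Every $m$-certifying randomized summary satisfies*
$$\sup_{v_1,\dots,v_n\in V}\mathbb E\|Z-\bar v\|\ge\frac{\varepsilon_k(V)}{32(1+16\ln k)}.$$

For $m\le n/8$, the sampler of Theorem 1 with this $k$ is $m$-certifying. The two theorems therefore match within $O(\log^{22}k)$.

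## 4 Computing the Subsamples and the Certified Security Level

We first estimate $\bar v$ in a way that rarely depends on any one client. We then choose, from a small random pool, the subsample nearest to the estimate. A *rate-$q$ sample* of a set includes each element independently with probability $q$. For $k$ larger than an absolute constant $k_0$, set
$$L=\lceil10^4\ln k\rceil,\qquad N=k^3,\qquad M=L^3,\qquad p=\frac{k}{L^3N},\qquad q=\frac p{L^6}.$$

**Factorizations:** We identify a finite list $(b_i)_{i\in J}$ with the operator $B:\mathbb R^J\to X$ having these columns. We write $B_S$ for its restriction to the columns in $S$. With $g$ a standard Gaussian vector, define
$$\ell(B)=(\mathbb E\|Bg\|^2)^{1/2},\qquad \lambda(B)=\min\{\ell(T):B=Tt,\ \text{all columns of the matrix }t\text{ have }\|t_i\|_2\le1\}.$$
Restricting $T$ to the span of the $t_i$ shows that $t$ needs at most $|J|$ rows and that the minimum is attained.

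**Estimating the average profile:** We write a centered profile as $a_i=T\eta_i+b_i$, where $\eta_i$ is a short Euclidean vector. We sum the $\eta_i$ with Gaussian noise and estimate the sum of the residuals $b_i$ by sampling. To shrink the residuals, each round builds new features $\phi_i$ and regresses $a_i$ on all features built so far. Entries that the regression handles badly are postponed to the next phase.

Below, $A$, $B$ and $\Phi$ have columns $a_i$, $b_i$ and $\phi_i$, and $\Phi_P^+$ is the pseudoinverse. All random draws are independent. Ties in a minimization are broken by a fixed rule depending only on its inputs.

> **Algorithm 1: Estimate**
>
> Draw clients $o,j_1,\dots,j_N$ uniformly from $[n]$, with replacement. For each *slot* $i\in[N]$, put $a_i=v_{j_i}-v_o$. All slots start unsettled. Run $L$ *phases*, each as follows.
>
> 1. Let $J$ be the unsettled slots. For $i\in J$, let $b_i=a_i$ and let $\phi_i$ be the empty vector.
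> 2. Run $L$ *rounds*, each consisting of three steps.
>    - **(a)** Draw rate-$q$ samples $S_0,\dots,S_M$ of $J$. For $S\subseteq J$, let $U(S)$ minimize $\ell(B_S-B_{S_0}U)$ subject to $\|U\|_{\rm op}\le3$. Let $u_i(S)$ be column $i$ of $U(S\cup\{i\})$. For each $i\in J$, append $u_i(S_1),\dots,u_i(S_M)$ to $\phi_i$.
>    - **(b)** Draw rate-$p$ samples $P_1,P_2$ of $J$ and put $P=P_1\cup P_2$. Let $J'$ consist of the $i\in J$ for which $\phi_i=\Phi_{P_1}\psi_i$ has a solution with $\|\psi_i\|_2\le1$. For $i\in J'$, put $\omega_i=\Phi_P^+\phi_i$.
>    - **(c)** Take a factorization $A_P=Tt$ attaining $\lambda(A_P)$. Put $\eta_i=t\omega_i$ and $J''=\{i\in J':\|\eta_i\|_2\le L^2\}$. If $|P|>k$, instead put $T=0$ and $J''=\emptyset$. Set $J\leftarrow J''$ and $b_i\leftarrow a_i-T\eta_i$.
> 3. Draw a rate-$q$ sample $S$ of $J$ and a standard Gaussian $g$. Mark $J$ as settled and record
> $$T\Big(\sum_{i\in J}\eta_i+\frac{L^2}{p}g\Big)+\frac1q\sum_{i\in S}b_i.$$
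>
> Return $\hat v=v_o+N^{-1}\cdot(\text{sum of the recorded vectors})$.

> **Algorithm 2: Select**
>
> Run Algorithm 1. Draw rate-$k/(100n)$ samples $Q_1,Q_2$ of $[n]$. Among nonempty $S\subseteq Q_1\cup Q_2\cup\{o\}$ with $|S|\le k$, return one minimizing $\|\bar v_S-\hat v\|$.

**Theorem 3.** *There are absolute constants $k_0$ and $C_1\ge32$ such that, for $k_0\le k\le n$, Algorithm 2 is $k/(32n)$-secure. On every list in $V^n$ it satisfies*
$$\mathbb E\operatorname{err}(S)\le C_1(\ln k)^{21}\varepsilon_k(V).$$

Neither algorithm uses $V$. Theorem 3 therefore also holds with $V$ equal to the set of profiles actually reported.

**Complete algorithm:** Put $r=2C_1(\ln k)^{21}\varepsilon_k(V)$. Run Algorithm 2 and accept its output with probability $\max\{0,1-\operatorname{err}(S)/r\}$. Repeat until acceptance. If $k<k_0$ or $\varepsilon_k(V)=0$, return one uniformly random client instead. This is the sampler of Theorem 1.

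**Probabilistic guarantees:** As in Cao, Jia, and Gong, the certificate concerns the ensemble defined by the exact label probabilities. One can train on independent draws from the sampler and substitute confidence bounds for $p_y$ and $p_z$ in (2). The resulting certified security level is valid whenever those bounds are.

## 5 Examples

Say that a prediction has *tolerance* $r$ if the base algorithm returns it on every subsample with error at most $r$. The table applies Theorem 1 for sufficiently large $n$, omitting factors polylogarithmic in $k$. Appendix D proves its entries.

| Profiles | Error with at most $k$ clients | Certified $m/n$ at tolerance $r$ |
|---|---|---|
| Unit ball of a $D$-dimensional norm (e.g., label histograms in $\ell_1$) | $D/k$ | $r/D$ |
| Euclidean unit ball in $\mathbb R^D$ | $\sqrt D/k$ | $r/\sqrt D$ |
| Empirical distribution functions on $\mathbb R$, supremum norm | $1/k$ | $r$ |
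| Local error rates of a binary class of fixed VC dimension $d\ge2$, supremum norm | $k^{-1/2-1/(2d)}$ | $r^{2d/(d+1)}$ |

In every row, uniform sampling has worst-case expected error $\Omega(k^{-1/2})$. This already happens when $n\ge2k$ clients are evenly divided between two profiles at constant distance. The last two rows allow infinite domains and arbitrary finite local datasets.

**Uniform vs. representative subsamples:** Tuning $k$ does not close the gap. Let the profiles be equally spaced in $[-1,1]$. Let $\mathcal A$ predict $y$ if $|\bar v_S|\le r$, and a second label otherwise.

As $n\to\infty$, the mean of a uniform subsample converges to the mean of $k$ independent uniform variables. This limit is log-concave with variance $1/(3k)$, so its density is at most $\sqrt{3k}$. For $k\le1/(50r^2)$ and large $n$, the uniform ensemble therefore has $p_y<1/2$ and does not predict $y$. For larger $k$, inequality (1) certifies at most $35nr^2$ clients. Theorem 1 certifies $nr/\operatorname{polylog}(1/r)$.

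## 6 Related Work

Voting defenses include bagging (Jia, Cao, and Gong 2021), partition aggregation (Levine and Feizi 2021), and their client-level versions (Cao, Jia, and Gong 2021; Cao et al. 2022). They do not balance their groups. CARVY-FL (Nakada et al. 2026) does, but its certificate counts only the groups that contain malicious clients. Other work designs particular stable or poisoning-resistant learners (Dagan and Feldman 2020; Hanneke et al. 2022; Chornomaz et al. 2025). Such learners need not approximate the whole population, so Theorem 2 does not bound their classification error.

Constructing representative subsets by balancing is classical (Matoušek, Welzl, and Wernisch 1993; Deville and Tillé 2004; Karnin and Liberty 2019). That work does not bound the effect of false inputs on the subset's distribution. Yoshida and Ito (2022) study the average sensitivity of clustering coresets under a random deletion.

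The closest mathematical results concern differentially private query release. Muthukrishnan and Nikolov (2012) derive lower bounds from discrepancy, and Theorem 2 adapts their idea. For small databases, Nikolov, Talwar, and Zhang (2013) and Nikolov (2015) obtain near-optimal mean squared error, with factors depending on the size of the universe. Nikolov, Tang, and Ullman (2026) compete with the discrepancy bound in $\ell_\infty$.

Some dependence on the universe is unavoidable under differential privacy in its usual parameter range. Thresholds have constant discrepancy, yet they cannot be privately released over an infinite domain (Bun et al. 2015). Private release therefore cannot give Theorem 1. We avoid this obstacle by fully exposing a few random clients, an idea also used by Dagan and Feldman and in query release with public data (Bassily et al. 2020). To our knowledge, no earlier stable mechanism matches discrepancy in every norm with a loss depending only polylogarithmically on $k$.

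Our proof uses the factorization theorem of Dadush et al. (2018), matrix Chernoff bounds (Tropp 2012), and a variant of Pisier's $K$-convexity argument (Pisier 1989). It also uses the leverage-score argument of Cohen et al. (2015) and the rounding of Lovász, Spencer, and Vesztergombi (1986). Step 3 of Algorithm 1 is a noisy version of the standard regression estimator. The main new ingredient is the feature construction and its analysis in Lemma 5.

## 7 Conclusion

For bounded profiles in any norm, certifying $m$ of $n$ clients costs the same representation error as the best halving of about $2n/m$ clients, up to polylogarithmic factors. Our exponent and constants are far too large for practice, and the server must see the profiles. It remains open whether a constant factor is achievable and for which norms the sampler can be made efficient.

## A Proof of Theorem 1

We use Theorem 3, which Appendix C proves independently. Write $\varepsilon=\varepsilon_k(V)$.

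One uniformly random client gives a $(1/n)$-secure sampler with error at most $\operatorname{diam}V\le2k\varepsilon$. Since $k\ge8$, this handles $k<k_0$ and $\varepsilon=0$.

Otherwise, each trial of the complete algorithm is accepted with probability at least $1-\mathbb E\operatorname{err}(S)/r\ge1/2$. An accepted subsample has error less than $r$. This proves part 1.

Take two report lists that agree outside $I$. Couple each trial using Theorem 3, independently across trials. If $S=S'$ avoids $I$, the two values of $\operatorname{err}(S)$ differ by at most $2k\varepsilon|I|/n$. Since $r\ge64\varepsilon$, the acceptance probabilities differ by at most $k|I|/(32n)$.

Using a common acceptance coin, the coupling of one trial thus fails with probability at most $k|I|/(16n)$. The first run reaches trial $j$ with probability at most $2^{1-j}$, and this event is independent of trial $j$. Summing over $j$ gives $k/(8n)$-security.

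Let $I$ be the malicious clients. When the coupling succeeds, both runs train with the same honest clients, and we give them the same coins for $\mathcal A$. Each label probability therefore moves by at most $mk/(8n)$. Under (2), $y$ remains strictly more probable than every other label. The last assertion is the case $p_y=1$. ∎

## B Proof of Theorem 2

Let $\alpha<\infty$ be the supremum in the theorem. For lists differing in at most $m$ entries, the summaries have total variation distance at most $3/4$. Indeed, for any $E$, either $\Pr[Z\in E]<3/4$ or $\Pr[Z'\in E]\ge1/2$.

Pair any $2k$ profiles as $(u_j^0,u_j^1)$ for $j\in[k]$, and put $d_j=u_j^1-u_j^0$. Fix a nonempty $I\subseteq[k]$. For $\sigma\in\{0,1\}^I$, form a list with a block of $m$ copies of $u_j^{\sigma_j}$ for each $j\in I$. Fill the other positions with a fixed profile.

Draw $\sigma$ uniformly and draw its summary $Z$. Draw $\sigma'$ independently from the conditional law of $\sigma$ given $Z$. The pairs $(\sigma,Z)$ and $(\sigma',Z)$ have the same law. Hence $\chi=\sigma-\sigma'$ satisfies
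$$\mathbb E\Big\|\frac mn\sum_{j\in I}\chi_jd_j\Big\|\le2\alpha.$$

Put $\pi_j=\Pr[\sigma_j=1\mid Z]$. The laws of $Z$ given $\sigma_j=0$ and given $\sigma_j=1$ have total variation distance at most $3/4$. Therefore
$$\Pr[\chi_j\ne0]=\mathbb E\,2\pi_j(1-\pi_j)\ge\mathbb E\min\{\pi_j,1-\pi_j\}\ge\tfrac18.$$
It follows that $\chi$ has at least $|I|/16$ nonzero entries with probability at least $1/15$. By Markov's inequality, the norm above exceeds $32\alpha$ with probability at most $1/16$. So some $\chi\in\{0,\pm1\}^I$ has at least $|I|/16$ nonzero entries and
$$\Big\|\sum_j\chi_jd_j\Big\|\le32\alpha n/m\le64\alpha k.$$

Start with $I=[k]$ and repeat on the unsigned indices. After at most $1+16\ln k$ steps every index has a sign. Signing the differences gives a balanced signing of the $2k$ profiles. Dividing its norm by $2k$ yields $\varepsilon_k(V)\le32\alpha(1+16\ln k)$. ∎

## C Proof of Theorem 3

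Throughout, $k$ is sufficiently large and $C$ denotes absolute constants. An event is *negligible* if its probability is $O(k^{-20})$.

### C.1 Security

Take two report lists that agree outside $I$, with $|I|=m$. Use the same $o,j_1,\dots,j_N,Q_1,Q_2$ in both runs. Generate each sample of slots by drawing a subset of $[N]$ in advance, shared by both runs, and intersecting it with the current $J$.

Call slot $i$ *bad* if $j_i\in I$. The number $m'$ of bad slots has mean $mN/n$. Given the $j_i$, the probability that some predrawn set contains a bad slot is at most
$$m'L\big(L((M+1)q+2p)+q\big)\le m'(3L^2+L)p.$$

Suppose this does not happen and $o\notin I$. A slot's features, residual, and membership in $J$ depend only on its own profile and on those of sampled slots. By induction, they agree in the two runs for all good slots. The same holds for these slots' $\eta_i$ and for every $T$.

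Thus in Step 3 only $\sum_J\eta_i$ can differ, and it differs by at most $2L^2m'$ in Euclidean norm. Gaussians with covariance $s^2\mathrm{Id}$ and means at distance $\delta$ have total variation distance at most $\delta/(s\sqrt{2\pi})$. Each phase's recorded vectors can therefore be coupled to agree except with probability $m'p$. Later phases do not use the recorded vectors.

If all recorded vectors agree and $Q_1\cup Q_2$ avoids $I$, the two outputs agree and avoid $I$. The total failure probability is at most
$$\frac mn+4L^2p\,\frac{mN}n+\frac{mk}{50n}=\frac mn\Big(1+\frac{4k}L+\frac k{50}\Big)\le\frac{mk}{32n}.$$

### C.2 Tools

We use the following standard facts. The function $\ell$ is a norm, $\ell(BU)\le\ell(B)\|U\|_{\rm op}$, and $\ell(B)\le\sum_i\|b_i\|$. Also $\|b_i\|\le\lambda(B)$. Concatenating factorizations gives
$$\lambda(B+B')\le\sqrt2\,(\lambda(B)+\lambda(B')).$$
For uniform signs $\theta$, we have $\mathbb E\|B\theta\|\le\sqrt{\pi/2}\,\ell(B)$. By symmetrization, a rate-$q$ sample $S$ of $J$ satisfies
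$$\mathbb E\Big\|\sum_{i\in S}b_i-q\sum_{i\in J}b_i\Big\|\le3\,\mathbb E\ell(B_S). \tag{3}$$

Define the hereditary discrepancy by $\operatorname{hd}(B)=\max_{S\subseteq J}\min_{\chi\in\{\pm1\}^S}\|B_S\chi\|$.

**Factorization theorem** (Dadush et al. 2018). *For a finite list $B$ in a normed space of dimension $d\ge1$,*
$$\operatorname{hd}(B)\le C\lambda(B)\quad\text{and}\quad\lambda(B)\le C(1+\log d)^{5/2}\operatorname{hd}(B).$$

**Lemma 1.** *There is $\Gamma\le CL^{5/2}k\varepsilon_k(V)$ such that $\lambda((u_i-c)_i)\le\Gamma$ for every list of at most $k$ elements $u_i\in V$ and every $c\in\operatorname{conv}V$.*

*Proof.* Fix $u_0\in V$. Pad any sublist to length $2k$ with copies of $u_0$ and take the best balanced signing. This shows $\operatorname{hd}((u_i-u_0)_i)\le2k\varepsilon_k(V)$. Apply the factorization theorem in the span of these vectors. Then add the constant list $u_0-c$, whose $\lambda$ is at most $\operatorname{diam}V\le2k\varepsilon_k(V)$. ∎

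**Lemma 2.** *Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $1$. Outside a negligible event,*
$$Y\preceq2\,\mathbb EY+L\,\mathrm{Id}\quad\text{and}\quad\mathbb EY\preceq2Y+L\,\mathrm{Id}.$$

*Proof.* Add $L$ copies of the identity and conjugate every summand by $(\mathbb EY+L\,\mathrm{Id})^{-1/2}$. The new summands have norm at most $1/L$, and their sum has mean $\mathrm{Id}$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), the spectrum of the sum lies in $[1/2,2]$ except with probability $2Ne^{-L/8}$. ∎

We also need an identity. Suppose $tt^\top\preceq c^2G$, where $G=t_0t_0^\top+L\,\mathrm{Id}$. Put $U=t_0^\top G^{-1}t$ and $U'=\sqrt L\,G^{-1}t$. Since $U^\top U+U'^\top U'=t^\top G^{-1}t\preceq c^2\mathrm{Id}$, we have
$$t=t_0U+\sqrt L\,U',\qquad\|U\|_{\rm op},\|U'\|_{\rm op}\le c. \tag{4}$$
Moreover, $UU^\top\preceq c^2t_0^\top G^{-1}t_0$. If the columns of $t_0$ have norm at most $1$, the rows of $U$ therefore have norm at most $c/\sqrt L$.

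**Lemma 3.** *Suppose $\lambda(B_W)\le\Lambda$ for all $W\subseteq J$ with $|W|\le k$. Let $S_0,S$ be independent samples of $J$ with rates $s_0$ and $s\le2s_0$, where $s_0|J|\le k/10$. Outside a negligible event, there is a matrix $U$ with $\|U\|_{\rm op}\le3$, rows of norm at most $3/\sqrt L$, and*
$$\ell(B_S-B_{S_0}U)\le3\sqrt L\,\Lambda.$$

*Proof.* Condition on $W=S_0\cup S$. The event $|W|>k$ is negligible. Otherwise fix a factorization $B_W=Tt$ with $\ell(T)\le\Lambda$ and columns $\|t_i\|_2\le1$.

Given $W$, memberships are independent across its elements. Each element is at most twice as likely to be in $S$ as in $S_0$. Two applications of Lemma 2 give
$$t_St_S^\top\preceq8(t_{S_0}t_{S_0}^\top+L\,\mathrm{Id}).$$
Apply (4) with $c=3$ and compose with $T$. ∎

**Lemma 4.** *Let $Z$ be a square-integrable, mean-zero function of finitely many independent variables $\xi_i$, with values in a normed space of dimension at most $N$. Then*
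$$\Big\|\sum_i\mathbb E[Z\mid\xi_i]\Big\|_{L_2}\le L^2\|Z\|_{L_2}.$$

*Proof.* Normalize $\|Z\|_{L_2}=1$. Let $Z=\sum_dZ_d$ be the Hoeffding decomposition by degree, so the left side is $\|Z_1\|_{L_2}$. For $s\in[0,1]$, the function $\sum_ds^dZ_d$ is the average of the conditional expectations of $Z$ on a rate-$s$ sample of the variables. Its norm is therefore at most $1$.

The decomposition is orthogonal in any Euclidean norm, so John's theorem gives $\|Z_d\|_{L_2}\le\sqrt N$. For $D=\lceil\log_2N\rceil$, the polynomial $\sum_{d\le D}s^dZ_d$ thus has norm at most $2$ on $[0,1/2]$. Apply a norming functional of $Z_1$, and then Markov's inequality for the derivative of a polynomial at $0$. This gives $\|Z_1\|_{L_2}\le8D^2\le L^2$. ∎

### C.3 One round halves the sampling error

Condition on $o,j_1,\dots,j_N$, and put $\Lambda=2L^2\Gamma$. Two invariants hold on the current set $J$ throughout each phase:

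- **(I1)** $b_i=a_i-D\phi_i$ for a linear map $D$ that does not depend on $i$.
- **(I2)** $\lambda(B_W)\le\Lambda$ whenever $W\subseteq J$ and $|W|\le k$.

The first holds because $T\eta_i=A_P\Phi_P^+\phi_i$ and old features are retained. The second follows from Lemma 1, $\ell(T)\le\Gamma$, and $\|\eta_i\|_2\le L^2$. In particular, $\ell(B_S)\le N\Lambda$ for every $S\subseteq J$.

Let $w=\mathbb E_S\ell(B_S)$ for a fresh rate-$q$ sample $S$ of $J$. Let $B^{\rm new}$ and $w^{\rm new}$ be the values after one round.

**Lemma 5.** *Conditionally on the past, $\mathbb Ew^{\rm new}\le w/2+CL^6\Lambda$.*

*Proof.* **Step 1: an ideal approximation.** Fix $S_0$. For a rate-$q$ sample $S$, define
$$\bar u_i=\mathbb E_Su_i(S),\qquad \rho_i=b_i-B_{S_0}\bar u_i,\qquad K_i=\mathbb E_S\,u_i(S)u_i(S)^\top.$$
Let $\bar U$ and $R$ have columns $\bar u_i$ and $\rho_i$, so that $B=B_{S_0}\bar U+R$. These objects are used only in the analysis.

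Apply Lemma 4 to $Z=(B_S-B_{S_0}U(S))g_S$ with $\xi_i=(\mathbf 1_{i\in S},g_i)$. The other Gaussians have mean zero, so $\mathbb E[Z\mid\xi_i]=\mathbf 1_{i\in S}\,g_i\rho_i$. Hence
$$\mathbb E_S\,\ell(R_S)^2\le L^4\,\mathbb E_S\,\ell(B_S-B_{S_0}U(S))^2.$$
Now average over $S_0$. By Lemma 3, the last expectation becomes at most $10L\Lambda^2$. Here we bound the minimum by $N\Lambda$ on the negligible event, using $U=0$. Therefore
$$\mathbb E\,\ell(R_S)\le CL^{5/2}\Lambda. \tag{5}$$
For each fixed $S_0$ we also have
$$\|K_i\|_{\rm op}\le9,\qquad q\sum_{i\in J}K_i=\mathbb E_S\,U(S)U(S)^\top\preceq9\,\mathrm{Id}. \tag{6}$$

**Step 2: the features nearly span the ideal approximation.** Draw another independent rate-$p$ sample $P_3$ of $J$, and let $W=P_1\cup P_2\cup P_3$. This is a sample of rate at most $3L^6q$, independent of $S_0,\dots,S_M$. Split it randomly into $3L^6$ samples of rate at most $q$. By (5) and the triangle inequality,
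$$\mathbb E\,\ell(R_W)\le CL^{17/2}\Lambda. \tag{7}$$
The remaining matrix inequalities in this proof hold outside negligible events. Lemma 2 and (6) give $\sum_{i\in W}K_i\preceq63L^6\,\mathrm{Id}$.

Condition on $S_0$ and $W$. The matrices $U_j=(u_i(S_j))_{i\in W}$, for $1\le j\le M$, are independent and identically distributed with mean $\bar U_W$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^W$ onto the row space of $U_j$. Let $(U_*,\Pi_*)$ be an independent copy. Lemma 2 gives
$$M\,\mathbb E\Pi_*\preceq2\sum_j\Pi_j+L\,\mathrm{Id}.$$

Suppose $\Phi_W\zeta=0$. The rows of each $U_j$ are rows of $\Phi_W$, so $\Pi_j\zeta=0$ for all $j$. Hence $\mathbb E\|\Pi_*\zeta\|_2^2\le L^{-2}\|\zeta\|_2^2$. For a unit vector $\nu$, Cauchy–Schwarz gives
$$\langle\nu,\bar U_W\zeta\rangle=\mathbb E\langle U_*^\top\nu,\Pi_*\zeta\rangle\le\Big(\sum_{i\in W}\nu^\top K_i\nu\Big)^{1/2}\big(\mathbb E\|\Pi_*\zeta\|_2^2\big)^{1/2}.$$
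Thus
$$\|\bar U_W\zeta\|_2\le8L^2\|\zeta\|_2\qquad\text{for all }\zeta\in\ker\Phi_W. \tag{8}$$

**Step 3: regression.** Given the features and $P_1$, the set $J'$ and the vectors $\psi_i$ are fixed. Lemma 2, applied to $P_2$, gives
$$p\sum_{i\in J'}\psi_i\psi_i^\top\preceq2\sum_{i\in P_2\cap J'}\psi_i\psi_i^\top+L\,\mathrm{Id}.$$
Conjugating by $\Phi_{P_1}$ gives $p\sum_{J'}\phi_i\phi_i^\top\preceq(L+2)\Phi_P\Phi_P^\top$. Conjugating next by $\Phi_P^+$ gives
$$p\sum_{i\in J'}\omega_i\omega_i^\top\preceq2L\,\mathrm{Id}. \tag{9}$$

For $i\in J'$, the vector $\omega_i$ is the minimum-norm solution of $\Phi_P\omega=\phi_i$, so $\|\omega_i\|_2\le1$. Lemma 2, applied to $P_3$, now yields $\sum_{P_3\cap J'}\omega_i\omega_i^\top\preceq5L\,\mathrm{Id}$.

Put $H=P_3\cap J''$. Let $\Xi$ have columns $e_i-\omega_i\in\mathbb R^W$ for $i\in H$, where $e_i$ is a standard basis vector. Then
$$\Phi_W\Xi=0,\qquad\|\Xi\|_{\rm op}\le1+\sqrt{5L}\le3\sqrt L.$$
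By (I1),
$$B_H^{\rm new}=A_W\Xi=B_W\Xi=B_{S_0}\bar U_W\Xi+R_W\Xi.$$
Using (8), we obtain
$$\ell(B_H^{\rm new})\le3\sqrt L\,\big(8L^2\ell(B_{S_0})+\ell(R_W)\big). \tag{10}$$

**Step 4: returning to rate $q$.** Keep each element of $H$ independently with probability $L^{-6}$. Given the round's randomness, the resulting set $S$ is a rate-$q$ sample of $J''$.

The event $|H|>k$ is negligible. Otherwise (I2) gives a factorization $B_H^{\rm new}=T't'$ with $\ell(T')\le\Lambda$ and columns of $t'$ of norm at most $1$. Conditionally on the round and $H$, Lemma 2 gives
$$t'_St_S'^\top\preceq2L^{-6}t't'^\top+L\,\mathrm{Id}.$$
Apply (4) with $t_0=L^{-3}t'$ and $c=2$, and then use (10):
$$\begin{aligned}\ell(B_S^{\rm new})&\le2L^{-3}\ell(B_H^{\rm new})+2\sqrt L\,\Lambda\\&\le48L^{-1/2}\ell(B_{S_0})+6L^{-5/2}\ell(R_W)+2\sqrt L\,\Lambda.\end{aligned}$$
On the negligible events, use $\ell(B_S^{\rm new})\le N\Lambda$. Take expectations. The lemma follows from $\mathbb E\ell(B_{S_0})=w$, inequality (7), and $L\ge10^4$. ∎

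### C.4 Error of the estimate

**Lemma 6.** *A phase starting with unsettled slots $J_0$ leaves at most $|J_0|/2$ of them unsettled in expectation.*

*Proof.* Fix a round, and let $d$ be the feature dimension after step (a). Then $\mathbb Ed\le LMq|J_0|=L^4q|J_0|$.

For $i\in P'\subseteq J$, let $\tau_i(P')$ be diagonal entry $i$ of the projection $\Phi_{P'}^+\Phi_{P'}$. These entries sum to at most $d$. We claim that $\tau:=\tau_i(P_1\cup\{i\})\le1/2$ implies $i\in J'$.

This is immediate if $i\in P_1$. Otherwise, column $i$ of the projection is a vector $\zeta$ with $\Phi_{P_1\cup\{i\}}\zeta=\phi_i$ and $\zeta_i=\|\zeta\|_2^2=\tau$. Then $\psi_i=\zeta_{P_1}/(1-\tau)$ solves $\Phi_{P_1}\psi_i=\phi_i$ and has squared norm $\tau/(1-\tau)\le1$. This proves the claim.

Given the features,
$$p\sum_{i\in J}\mathbb E\,\tau_i(P_1\cup\{i\})=\mathbb E\sum_{i\in P_1}\tau_i(P_1)\le d.$$
Consequently $\mathbb E|J\setminus J'|\le2\,\mathbb Ed/p\le2|J_0|/L^2$.

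When (9) holds, $\sum_{J'}\|\eta_i\|_2^2\le2L|P|/p$, because $t$ has $|P|$ columns of norm at most $1$. Also $\mathbb E|P|\le2p|J_0|$. Failure of (9) and the event $|P|>k$ are negligible. Hence
$$\mathbb E|J'\setminus J''|\le\big(4L^{-3}+O(k^{-20})\big)|J_0|.$$
Over $L$ rounds, the expected number of postponed slots is at most $3|J_0|/L\le|J_0|/2$. ∎

**Lemma 7.** $\mathbb E\|\hat v-\bar v\|\le CL^{18}\Gamma/k$.

*Proof.* A phase starts with $w\le N\Lambda$. By Lemma 5, it ends with $\mathbb Ew\le CL^6\Lambda$. By (3), its recorded vector estimates $\sum_{i\in J}a_i$ with expected error at most
$$L^2\Gamma/p+3\,\mathbb Ew/q\le CL^6\Lambda/q.$$
By Lemma 6, at most $2^{-L}N$ slots remain unsettled at the end in expectation. Each has $\|a_i\|\le\Gamma$. Since there are $L$ phases and $qN=k/L^9$,
$$\mathbb E\Big\|\hat v-\frac1N\sum_{i=1}^Nv_{j_i}\Big\|\le CL^{16}\Lambda/k\le CL^{18}\Gamma/k.$$

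It remains to compare the slot average with $\bar v$. Let $Y=(v_{j_i}-\bar v)_{i\le N}$. By symmetrization, their expected distance is at most $3\,\mathbb E\ell(Y)/N$.

Fix $Y$ and assign its columns independently and uniformly to $10k^2$ classes. Each class is a sample of rate $1/(10k^2)$. Draw an independent sample $S_0$ at the same rate. By Lemmas 1 and 3 and a union bound, there is an outcome with $|S_0|\le k$ in which every class $S$ has a matrix $U$ satisfying
$$\|U\|_{\rm op}\le3,\qquad\ell(Y_S-Y_{S_0}U)\le3\sqrt L\,\Gamma.$$
The concatenation of these matrices has operator norm at most $10k$, and $\ell(Y_{S_0})\le k\Gamma$. Thus $\ell(Y)\le Ck^2\sqrt L\,\Gamma$. Dividing by $N=k^3$ finishes the proof. ∎

### C.5 The pool contains a good subsample

**Lemma 8.** *The smallest error among the subsamples allowed in Algorithm 2 has expectation at most $C\sqrt L\,\Gamma/k$.*

*Proof.* Let $F$ have columns $f_i=v_i-\bar v$ for $i\in[n]$. They sum to zero. Let $Q_1'$ be an independent copy of $Q_1$, and put $S=Q_1\triangle Q_1'$. Then
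$$\sum_{Q_1}f_i-\sum_{Q_1'}f_i=F_S\theta,$$
where $\theta$ consists of independent uniform signs given $(S,Q_2)$.

Apply Lemma 3 to $S$ and $S_0=Q_2$, with $\Gamma$ in place of $\Lambda$. The resulting $U$ depends only on $(S,Q_2)$. By Hoeffding's inequality, each entry of $U\theta$ exceeds $1/2$ in absolute value with probability at most $2e^{-L/72}$.

Put $c=U\theta$ if $U$ exists and $\|U\theta\|_\infty\le1/2$, and put $c=0$ otherwise. The second case is negligible. It contributes at most $\Gamma$ to the next expectation, by Cauchy–Schwarz and $\|F_S\theta\|\le|S|\Gamma$. Hence
$$\mathbb E\|F_S\theta-F_{Q_2}c\|\le C\sqrt L\,\Gamma.$$

Average over $Q_1'$, using $\mathbb E\sum_{Q_1'}f_i=0$. We obtain a vector $c_2$ supported on $Q_2$ with
$$\|c_2\|_\infty\le\tfrac12,\qquad\mathbb E\|F(\mathbf 1_{Q_1}-c_2)\|\le C\sqrt L\,\Gamma.$$
Exchanging $Q_1$ and $Q_2$ gives $c_1$ supported on $Q_1$ in the same way. The vector
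$$\beta=\tfrac13(\mathbf 1_{Q_1}-c_1+\mathbf 1_{Q_2}-c_2)$$
is supported on $Q=Q_1\cup Q_2$ and has entries in $[1/6,1]$ there. It satisfies $\mathbb E\|F\beta\|\le C\sqrt L\,\Gamma$.

Outside a negligible event, $k/200\le|Q|\le k$. Then Lemma 1 and the factorization theorem give $\operatorname{hd}(F_Q)\le C\Gamma$. Round $\beta$ up to a dyadic vector, changing $F\beta$ by at most $\Gamma$.

Now remove binary digits one at a time. When all entries are multiples of $2^{-j}$ with $j\ge1$, consider the entries that are odd multiples. Choose signs $\chi$ on them with discrepancy at most $C\Gamma$. Negate $\chi$ if necessary so that $\sum_i\chi_i\ge0$, and add $2^{-j}\chi$. The entries stay in $[0,1]$, become multiples of $2^{1-j}$, and do not decrease in total.

The process ends at the indicator of a set $S^*\subseteq Q$ with
$$|S^*|\ge|Q|/6\ge k/1200,\qquad\Big\|\sum_{i\in S^*}f_i\Big\|\le\|F\beta\|+C\Gamma.$$
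Divide by $|S^*|$ and take expectations. On the negligible event, use $\{o\}$, whose error is at most $\Gamma$. ∎

By the triangle inequality, the error of Algorithm 2 is at most $2\|\hat v-\bar v\|$ plus the smallest error of an allowed subsample. Lemmas 1, 7 and 8 give
$$\mathbb E\operatorname{err}(S)\le CL^{18}\Gamma/k\le CL^{41/2}\varepsilon_k(V).$$
Together with Section C.1, this proves Theorem 3. ∎

## D Proofs for the Examples

**Finite dimension.** Pair $2k$ profiles from the unit ball, and let $d_1,\dots,d_k$ be the differences. Each has norm at most $2$. A vertex of $\{\chi\in[-1,1]^k:\sum_j\chi_jd_j=0\}$ has at most $D$ fractional entries. Rounding them to the nearest sign gives norm at most $2D$, so $\varepsilon_k\le D/k$. In the Euclidean case, independent unbiased rounding gives mean squared norm at most $4D$, so $\varepsilon_k\le\sqrt D/k$.

**One example per client.** Let $V_0$ be the set of profiles of single examples. For distribution functions, sorting the points and alternating signs gives $\varepsilon_k(V_0)\le1/(2k)$.

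For a binary class of VC dimension $d\ge2$, the error sets have shatter function $O(s^d)$. Matoušek (1995) proves that such a set system on $s$ points has discrepancy $O_d(s^{1/2-1/(2d)})$. Add the whole ground set to the system, so that the signing is nearly balanced. Flipping at most that many signs balances it exactly. Hence $\varepsilon_k(V_0)=O_d(k^{-1/2-1/(2d)})$.

**Arbitrary local datasets.** Let $V$ consist of the averages of finite lists from $V_0$, and let $V'\subseteq V$ be finite. For a common $s$, fix a representation of each element of $V'$ as an average of $s$ elements of $V_0$.

Given $k$ profiles from $V'$, expand them into $ks$ elements of $V_0$. Run the sampler of Theorem 1 on these elements and output the subsample's average. Changing one profile changes at most $s$ elements, so it changes the output law by at most $1/8$ in total variation. This summary is therefore $1$-certifying, and its error is $O(\log^{21}k)\,\varepsilon_k(V_0)$.

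Apply Theorem 2 with $n=k$ and $m=1$, and take the supremum over $V'$. We obtain
$$\varepsilon_k(V)=O(\log^{22}k)\,\varepsilon_k(V_0).$$
Theorem 1 now gives the errors in the table. Choosing $k$ with $r_k\le r$ gives the certified fractions. ∎
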